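# Weighted ReCOIL: A Dual Objective and Minimax Rates for Imitation from Arbitrary Off-Policy Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline imitation learning aims to match an expert's visitation distribution using a few demonstrations and a larger set of suboptimal transitions. Sikchi et al. (2023) showed that a dual objective, ReCOIL, recovers the expert without a coverage assumption, provided that expectations are exact and the critic is unrestricted. We strengthen this result to finite samples, general state spaces and restricted function classes. We first give a weighted dual objective that needs one next state per transition and only bounded discriminators as critics. We then prove an oracle inequality for it that holds for arbitrary data. Finally, when the visitation ratios of the candidate policies are realizable, we determine the minimax error up to universal constants, both in squared Hellinger distance and in worst-case return gap. The rates are sharp jointly in the two sample sizes, the horizon, the class size, the coverage level and the expert mass left uncovered.

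## 1 Introduction

Demonstrations are often scarce while other logged transitions are plentiful. Distribution-matching methods use the extra transitions through Lagrangian duality, usually assuming that they cover the expert (Kim et al., 2022; Ma et al., 2022). ReCOIL (Sikchi et al., 2023) drops this assumption by matching mixtures. Theorem 1 of that paper states that the resulting dual problem recovers the expert. Its Theorem 2 gives the suboptimality bound $4H\sqrt{2\delta R_{\max}/\kappa}$. Here $H$ is the effective horizon, $\delta$ is the mass allowed outside the data support, $R_{\max}$ bounds a pseudo-reward, and $\kappa$ is an assumed strong convexity constant. That bound also requires the mixing weight to tend to one.

Both results concern exact expectations. They leave open how much a finite suboptimal dataset is worth, and what it costs when that dataset misses part of the expert's behavior.

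Our *first* contribution is a new dual objective, W-ReCOIL (Theorem 1). It has the same optimal policies as ReCOIL. Unlike ReCOIL, it is finite for every policy and has an unbiased estimate from single transitions under stochastic dynamics.

*Second*, we prove a finite-sample oracle inequality (Theorem 2). It needs no coverage, strong convexity, value function class or Bellman completeness. Uncovered mass enters linearly, and the distance from the policy class to the expert is multiplied by a constant independent of $H$.

*Third*, we prove matching lower bounds (Theorem 3). Suppose there are order $n$ expert transitions and $m$ suboptimal ones, and the function classes have log-size $\ell$. Suppose also that the suboptimal distribution covers all but mass $\delta$ of the expert's visitation within a factor $C$. Then the minimax return gap, capped at $H$, has order

$$H\sqrt{\frac{\ell}{n}}+\sqrt{\frac{H^3\ell}{n+m/C}}+\min\left\{H^2\delta,\;H^2\sqrt{\frac{\delta\ell}{n}},\;\sqrt{\frac{H^3\ell}{n}}\right\}.$$

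| Method | Task | Represents | Coverage | Guarantee |
|---|---|---|---|---|
| ReCOIL | imitation | all $Q$-functions | arbitrary | population |
| MILO | imitation | transition model | expert covered | finite sample, $H^2$ in the offline term |
| FORE | evaluating one policy | visitation ratio | target covered, or stopped target | finite sample |
| **W-ReCOIL** | imitation | visitation ratios | arbitrary | finite sample, minimax |

*Table 1: The closest earlier guarantees.*

## 2 Related Work

**Off-Policy Methods for IL.** Rajaraman et al. (2020, 2021) studied tabular minimax rates with no transition data and with known transitions. Foster et al. (2024) showed that log-loss behavior cloning has squared Hellinger error of order $\log|\Pi|/n$ from $n$ whole trajectories. Li et al. (2023) analyzed cloning with supplementary data.

The closest finite-sample result is MILO (Chang et al., 2021). It learns a transition model and assumes $d^E\le Cd^S$. Up to logarithms, the leading terms of its tabular, finite-horizon bound are $H\sqrt{|\mathcal S||\mathcal A|/n}+H^2\sqrt{C|\mathcal S|^2|\mathcal A|/m}$. Our discounted bound lowers the second term by a factor $\sqrt{H|\mathcal S|}$ and allows coverage to fail. Moulin et al. (2025) and Viano et al. (2026) work under value realizability. Zhou et al. (2026) obtain fast rates for a regularized objective using online interaction and Bellman completeness.

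**Visitation Ratio Estimation.** Testing weights against critics goes back to Liu et al. (2018) and Uehara et al. (2020). Huang et al. (2023) and Amortila et al. (2024) clip ratios to handle poor coverage. Van der Laan and Kallus (2026) showed with FORE that ratio realizability suffices to evaluate a fixed policy, because the adjoint Bellman operator contracts $f$-divergences. When coverage fails, they estimate a stopped visitation instead. Van der Laan, Syrgkanis and Kallus (2026) select among candidate ratios using bounded pairwise log-ratio critics. The idea that candidate ratios supply their own critics is due to these last two works. Our critics stay bounded where ratios are zero or infinite, which is needed when searching over uncovered policies.

**Statistical Tools.** Our selection step follows robust pairwise testing (Huber, 1965; Baraud et al., 2017; Suresh, 2021). We absorb noise into a quadratic term as in Liang et al. (2015). Proposition 1 is an entropy production inequality in the tradition of Donsker and Varadhan (1975). The lower bounds use Assouad's method and a hidden partition of the kind used by Foster et al. (2022).

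## 3 Preliminaries

We consider an MDP with standard Borel state and action spaces, unknown transition kernel $P$, known initial distribution $d_0$ and discount $\gamma\in(0,1)$. Write $H=1/(1-\gamma)$, $z=(s,a)$ and $Q(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}Q(s,a)$. The normalized discounted visitation of a stationary policy $\pi$ is $d^\pi$, and its return is $J_r(\pi)=H\,\mathbb E_{d^\pi}r$. The expert $\pi^E$ may be stochastic and has visitation $d^E$. The suboptimal distribution $d^S$ is arbitrary. The symbols $\lesssim$ and $\asymp$ hide universal constants only.

**Data.** The learner receives $2n$ transitions $(s,a,s')$ from $d^E\otimes P$ and $m$ from $d^S\otimes P$, all independent, with $n\ge1$ and $m\ge0$. We hold out $n$ expert transitions and pool the remaining $N=n+m$. Put

$$\beta=n/N,\qquad \mu=\beta d^E+(1-\beta)d^S,\qquad w_\pi=d^\pi/\mu\in[0,\infty].$$

The ratio $w_\pi$ is defined $(d^\pi+\mu)$-almost everywhere. It is infinite on the part of $d^\pi$ that is singular to $\mu$. We always have $w_{\pi^E}\le N/n$.

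**Divergences.** We identify finite measures with their densities under a common dominating measure. Fix $\tau\in(0,1/2]$, and let $[\cdot]$ denote clipping to $[-\tau,\tau]$. Set $x(a,b)=(a-b)/(a+b)$, with $x(0,0)=0$ and $x(a,\infty)=-1$. Define

$$\Delta(p,\nu)=\int\frac{(p-\nu)^2}{p+\nu},\qquad D_\tau(p,\nu)=\int (p-\nu)\,[x(p,\nu)]=\int\min\Big\{\frac{(p-\nu)^2}{p+\nu},\ \tau|p-\nu|\Big\}.$$

The divergence $\Delta$ is within constant factors of the squared Hellinger and Jensen–Shannon divergences (Topsøe, 2000). Let $\mathrm{TV}(p,\nu)=\frac12\int|p-\nu|$. For probability measures,

$$\tfrac12\Delta\le D_{1/2}\le\Delta,\qquad 2\tau\,\mathrm{TV}-\tfrac12\tau^2\le D_\tau\le2\tau\,\mathrm{TV}.\tag{1}$$

The lower bound by $\mathrm{TV}$ follows from $x^2\ge\tau|x|-\tau^2/4$. The *worst-case return gap* is

$$\sup_{0\le r\le1}\{J_r(\pi^E)-J_r(\pi)\}=H\,\mathrm{TV}(d^\pi,d^E).$$

### 3.1 Imitation via Mixture Matching

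ReCOIL minimizes the $f$-divergence of $\beta d^\pi+(1-\beta)d^S$ from $\mu$. By joint convexity, this is at most $\beta$ times the $f$-divergence of $d^\pi$ from $d^E$. Our bounds therefore also control the ReCOIL primal for the Hellinger, Jensen–Shannon and total variation choices. The ReCOIL dual is

$$\max_\pi\min_Q\ \beta(1-\gamma)\mathbb E_{d_0}Q(s,\pi)+\mathbb E_\mu f^*(\mathcal T_0^\pi Q-Q)-(1-\beta)\mathbb E_{d^S}(\mathcal T_0^\pi Q-Q),\tag{2}$$

where $\mathcal T_0^\pi Q(z)=\gamma\,\mathbb E_{s'\sim P(\cdot|z)}Q(s',\pi)$.

Three features of (2) matter with finite data.

- A conditional expectation sits inside $f^*$, so the single-transition estimate is biased.
- For the Pearson choice $f^*(y)=y+y^2/4$, the linear terms under $d^S$ cancel. The suboptimal data then act only as a penalty.
- In a finite MDP, every policy with mass $u>0$ outside the support of $\mu$ has inner value $-\infty$. Indeed, the action-value function of the reward $-t\mathbf 1\{\mu=0\}$ gives the value $f^*(0)-\beta tu$.

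## 4 W-ReCOIL: A Dual Objective with Bounded Critics

We introduce a bounded weight $w\ge0$ and ask two things of the measure $w\mu$. It should satisfy the flow equations of $\pi$, and it should match the expert. Let $F(y)=y+y^2/16$ and $y_Q^\pi(s,a,s')=\gamma Q(s',\pi)-Q(s,a)$. Define

$$\begin{aligned}\mathrm{Flow}(\pi,w,Q)&=-(1-\gamma)\mathbb E_{d_0}Q(s,\pi)-\mathbb E_{\mu\otimes P}\big\{w\,F(y_Q^\pi)\big\},\\ \mathrm{Match}(w,T)&=-\mathbb E_{d^E}F(-T)-\mathbb E_\mu\big\{w\,F(T)\big\}.\end{aligned}$$

Both are linear in the law of the data, so their sample averages are unbiased.

**Theorem 1 (W-ReCOIL objective).** *Let*

$$\mathcal L(\pi)=\inf_w\ \sup_{|Q|,|T|\le\tau}\big\{H\cdot\mathrm{Flow}(\pi,w,Q)+\mathrm{Match}(w,T)\big\}.$$

*For every $d^S$ and every policy $\pi$,*

$$\tfrac1{64}D_\tau(d^\pi,d^E)\le\mathcal L(\pi)\le256\,D_\tau(d^\pi,d^E)+288\,H\tau\,d^\pi(w_\pi=\infty).$$

*In particular, the minimizers of $\mathcal L$ are exactly the policies with $d^\pi=d^E$. These statements remain true if the supremum is restricted to any classes containing $Q=[x(w,w_\pi)]$ and $T=[x(w_{\pi^E},w)]$.*

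**A Discriminator View of the Critic.** The function $[x(w,w_\pi)]$ is the best least-squares discriminator between $w\mu$ and $d^\pi$ among functions bounded by $\tau$. The next result explains why it can replace a value function. For a finite measure $\nu$, put $x=x(\nu,d^\pi)$ and

$$\begin{gathered}R(\nu,Q)=(1-\gamma)\mathbb E_{d_0}Q(s,\pi)+\int y_Q^\pi\,d(\nu\otimes P),\qquad V(\nu,Q)=\int(y_Q^\pi)^2\,d(\nu\otimes P),\\ \epsilon(\pi,\nu,Q)=\int\big\{(Q-x)^2-([x]-x)^2\big\}\,d(\nu+d^\pi).\end{gathered}$$

Here $R$ is the flow residual, and $\epsilon$ is the excess square loss of $Q$ as a discriminator.

**Proposition 1.** *For every policy $\pi$, finite measure $\nu$ and function $|Q|\le\tau$,*

$$-R-\tfrac1{32}V\le32\,D_\tau(\nu,d^\pi),\qquad -R-\tfrac3{32}V\ge\frac{D_\tau(\nu,d^\pi)}{8H}-2\epsilon(\pi,\nu,Q).$$

The residual of a good discriminator thus dominates its own second moment, with no horizon factor. This is what yields the optimal dependence on $H$.

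**Algorithm.** Take finite classes $\Pi$ of policies, $\mathcal Q$ of critics bounded by $\tau$, and $\mathcal W$ of weights. Each element $w$ of $\mathcal W$ carries a scale $B_w>0$ with $0\le w\le B_w/\tau$. For a failure probability $\eta\in(0,1)$, set

$$L=\log\frac{12|\Pi||\mathcal W|^2|\mathcal Q|}{\eta},\qquad L_0=\log\frac{4|\Pi|^2}{\eta},\qquad h_w=\frac{\tau^2}{B_w}\,w\,(w-B_w)_+,$$

$$\Gamma(w)=\frac{B_wL}{N}+\mathbb E_\mu h_w,\qquad \widehat\Gamma(w)=\frac{5B_wL}{N}+2\,\widehat{\mathbb E}_\mu h_w.$$

In $\widehat\Gamma$, $\widehat{\mathrm{Flow}}$ and $\widehat{\mathrm{Match}}$, expectations under $\mu$ and $\mu\otimes P$ are replaced by pooled averages. Expectations under $d^E$ are replaced by held-out averages.

> **Algorithm 1: W-ReCOIL**
>
> 1. For each $\pi\in\Pi$ and $w\in\mathcal W$, compute $c(\pi,w)=\max_{Q\in\mathcal Q}\widehat{\mathrm{Flow}}(\pi,w,Q)+80\,\widehat\Gamma(w)$.
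> 2. For each $\pi$, choose $\hat w_\pi\in\arg\min_{w\in\mathcal W}c(\pi,w)$.
> 3. Return a minimizer $\hat\pi$ over $\Pi$ of
> $$S(\pi)=H\,c(\pi,\hat w_\pi)+\max_{\pi'\in\Pi}\widehat{\mathrm{Match}}\big(\hat w_\pi,[x(\hat w_{\pi'},\hat w_\pi)]\big).$$

## 5 Suboptimality Bounds for W-ReCOIL

Let $\epsilon_{\mathcal Q}=\max_{\pi\in\Pi,w\in\mathcal W}\min_{Q\in\mathcal Q}\epsilon(\pi,w\mu,Q)$. The following theorem assumes neither coverage nor realizability.

**Theorem 2 (Oracle inequality).** *With probability at least $1-\eta$,*

$$D_\tau(d^{\hat\pi},d^E)\lesssim\min_{\pi\in\Pi,\,w\in\mathcal W}\Big\{D_\tau(d^\pi,d^E)+H\,D_\tau(w\mu,d^\pi)+H\,\Gamma(w)\Big\}+\frac{L_0}{n}+H\epsilon_{\mathcal Q}.$$

A single class can supply both weights and critics. We say that a finite class $\mathcal F$ of $[0,\infty]$-valued functions *realizes the ratios* if it contains a version of $w_\pi$ for every $\pi\in\Pi$. Since infinite values are allowed, this imposes no coverage. Given a finite set $\mathcal B$ of scales, take

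$$\mathcal W=\{\min(v,B/\tau)\text{ with scale }B:\ v\in\mathcal F,\ B\in\mathcal B\},\qquad\mathcal Q=\{[x(w,v)]:\ w\in\mathcal W,\ v\in\mathcal F\}.\tag{3}$$

We count these as indexed families, so $L\lesssim\log(2|\Pi||\mathcal F||\mathcal B|/\eta)$ and $L$ does not depend on $\tau$. Define the uncovered mass

$$u_B(\pi)=\mathbb E_{d^\pi}\Big\{\min\big(1,\tau w_\pi/B\big)\,\mathbf 1\{w_\pi>B\}\Big\}\le d^\pi(w_\pi>B).$$

**Corollary 1.** *(a) If $\mathcal F$ realizes the ratios, then with the classes (3), with probability at least $1-\eta$,*

$$D_\tau(d^{\hat\pi},d^E)\lesssim\min_{\pi\in\Pi,\,B\in\mathcal B}\Big\{D_\tau(d^\pi,d^E)+\frac{HBL}{N}+H\tau\,u_B(\pi)\Big\}+\frac{L_0}{n}.\tag{4}$$

*(b) In a finite MDP no assumption is needed. Let $\mathcal B$ be the powers of two in $[1,2N]$. There are classes, independent of $P$ and the data distributions, for which (4) holds against all stationary policies, with $L,L_0\lesssim|\mathcal S||\mathcal A|\log(HN/\tau)+\log(1/\eta)$.*

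To compare with Theorem 2 of Sikchi et al. (2023), take one scale $B$ in part (a) and set $\tau^2=\min\{1/4,\ L_0/n+HBL/N\}$. By (1), simultaneously for all rewards $0\le r\le1$,

$$J_r(\pi^E)-J_r(\hat\pi)\lesssim\min_{\pi\in\Pi}\Big\{H\,\mathrm{TV}(d^\pi,d^E)+H^2\,d^\pi(w_\pi>B)\Big\}+H\sqrt{\frac{L_0}{n}}+\sqrt{\frac{H^3BL}{N}}.$$

As $B$ grows, $d^\pi(w_\pi>B)$ decreases to the mass of $d^\pi$ outside the joint support, which is the quantity their $\delta$ bounds. Here it enters linearly, for any $\beta$ and without $\kappa$. The comparator need not be the expert. It is enough that the data cover some policy whose visitation resembles the expert's.

## 6 Minimax Rates for Imitation from Arbitrary Data

Call an instance $(P,\pi^E,d^S)$ *admissible* if $\pi^E\in\Pi$, the class $\mathcal F$ realizes the ratios, and

$$d^E\big(\{d^E>C\,d^S\}\big)\le\delta.$$

The choice $\delta=1$ allows every $d^S$. For $D\in\{\Delta,\mathrm{TV}\}$, consider the infimum of all $e$ such that some learner has $\Pr(D(d^{\hat\pi},d^E)>e)\le1/10$ on every admissible instance. Learners may be randomized and may output any policy. Let $\mathfrak R_D$ be the supremum of this infimum over state and action spaces, initial distributions, and classes with $\log|\Pi|,\log|\mathcal F|\le\ell$.

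**Theorem 3 (Minimax rates).** *Let $\gamma\ge1/2$, $C\ge2$, $\delta\in[0,1]$ and $\ell\ge\log4$. Put*

$$\varepsilon^2=\frac\ell n+\frac{H\ell}{n+m/C},\qquad \zeta=\min\Big\{H\delta,\ H\sqrt{\frac{\delta\ell}{n}},\ \sqrt{\frac{H\ell}{n}}\Big\}.$$

*For all $n\ge1$ and $m\ge0$,*

$$\mathfrak R_\Delta\asymp\min\Big\{1,\ \varepsilon^2+H\min\Big(\delta,\frac\ell n\Big)\Big\},\qquad \mathfrak R_{\mathrm{TV}}\asymp\min\{1,\ \varepsilon+\zeta\}.$$

*Algorithm 1 attains each rate with a suitable $\tau$ and one scale $B$. The lower bounds hold in finite MDPs where $d^S$ is the visitation of a stationary policy.*

Without suboptimal data, the squared Hellinger rate is $H\ell/n$. With $\delta=0$ and $m\gtrsim CHn$, it falls to $\ell/n$. One expert transition is then worth as much as one whole trajectory in the behavior cloning bound of Foster et al. (2024).

The two losses react differently to missing coverage. In $\Delta$, uncovered mass $\ell/n$ already cancels the worst-case benefit of the suboptimal data. In the return gap, uncovered mass up to $1/H^2$ costs only a constant factor, at every sample size.

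The realizability assumption cannot be weakened to the expert's ratio alone.

**Proposition 2.** *For $\gamma\ge1/2$, $n\ge1$ and every $m$, there is a family of instances with $d^E\le3d^S$ in which $\pi^E$ and $w_{\pi^E}$ belong to known classes of size two, and the following holds. Every learner has $\Delta(d^{\hat\pi},d^E)\gtrsim\min\{1,H/n\}$ with probability at least $1/4$ on some instance of the family.*

## 7 Conclusion

Reweighting the ReCOIL mixture and using bounded discriminators as critics turns a population identity into a finite-sample guarantee for arbitrary off-policy data. Under ratio realizability this guarantee is minimax optimal. It determines both the value of suboptimal transitions and the cost of the expert mass they miss.

# Appendix

## A Limitations

The results are statistical. Algorithm 1 enumerates its classes, and we report no experiments. Unlike ReCOIL, it uses discriminators. We assume independent transitions and a known $d_0$, and we do not bound the KL or Pearson divergences.

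The tuning in Theorem 3 uses $C$ and $\delta$. For $\Delta$, dyadic scales remove this need and add only order $\log\log N$ to $L$. The lower bounds use stochastic experts, the worst-case reward, and one common bound on the sizes of $\Pi$ and $\mathcal F$. We do not claim optimality for deterministic experts, for one fixed reward, or when $\log|\mathcal F|\gg\log|\Pi|$.

## B Deriving the W-ReCOIL Objective

Write $D=D_\tau$. For numbers $a,b\ge0$, also write $D(a,b)=|a-b|\min\{|x(a,b)|,\tau\}$.

### B.1 Properties of the divergence

**Lemma 1.** *For $a,b,c\ge0$ and $|y|\le2\tau$:*

*(i) $D(a,c)\le8\{D(a,b)+D(b,c)\}$. By integration, the same holds for finite measures.*

*(ii) $(a-b)y\le by^2/32+32D(a,b)$.*

*Proof.* (i) Assume $a\le c$. The function $D$ is symmetric and increases when one argument moves away from the other. This settles the case $b\notin[a,c]$. Otherwise, one of the pairs $(a,b)$ and $(b,c)$ has difference at least $(c-a)/2$ and sum at most $2(a+c)$. Its value of $D$ is at least $D(a,c)/8$.

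(ii) The case $a=b=0$ is trivial. If $|x(a,b)|\ge\tau$, then $(a-b)y\le2\tau|a-b|=2D(a,b)$. Otherwise $|x(a,b)|<1/2$, so $a+b\le4b$. Then

$$(a-b)y-\frac{by^2}{32}\le\frac{8(a-b)^2}{b}\le\frac{32(a-b)^2}{a+b}=32D(a,b).\qquad\square$$

### B.2 Proof of Proposition 1

Write $d=d^\pi$. The Bellman flow equations state that $R(d,U)=0$ for every bounded $U$. Hence

$$-R(\nu,Q)=\int y_Q^\pi\,d\big((d-\nu)\otimes P\big).$$

Since $|y_Q^\pi|\le2\tau$, Lemma 1(ii) gives the first inequality.

For the second, let $\omega=\nu+d$ and $x=x(\nu,d)$, so that $(1-x)\omega=2d$. Let $\bar\omega(dz,dz')=\omega(dz)P(ds'|z)\pi(da'|s')$. Define

$$\phi(x,y)=-y-(1-x)\log(1-y),\qquad U=-\log(1-Q).$$

The function $U$ is bounded because $\tau\le1/2$. Separating the linear and logarithmic terms gives

$$\begin{aligned}&\gamma\int\phi\big(x(z),Q(z')\big)\,d\bar\omega-\int\phi(x,Q)\,d\omega+2(1-\gamma)\,\mathbb E_{s\sim d_0,a\sim\pi}\,\phi(0,Q)\\&\qquad=-R(\nu,Q)-R(d,Q)+2R(d,U)=-R(\nu,Q).\end{aligned}\tag{5}$$

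Put $q(x,y)=(y-x)^2-([x]-x)^2$. For $|y|\le\tau$,

$$\phi(x,y)-\phi(x,[x])=\int_{[x]}^{y}\frac{t-x}{1-t}\,dt.$$

On the interval of integration, $t-x$ has the sign of $y-[x]$, and $2/3\le1/(1-t)\le2$. Therefore

$$\tfrac13q(x,y)\le\phi(x,y)-\phi(x,[x])\le q(x,y).\tag{6}$$

Because $[x]$ is the projection of $x$ onto $[-\tau,\tau]$, we also have

$$q(x,y)\ge(y-[x])^2,\qquad q(x,0)=2x[x]-[x]^2\ge x[x].\tag{7}$$

In (5), drop the initial-state term, which is nonnegative. Add $(1-\gamma)\int\phi(x,0)\,d\omega=0$. The three remaining integrals have coefficients $\gamma$, $-1$ and $1-\gamma$, which sum to zero. We may therefore subtract $\phi(x(z),[x(z)])$ from each integrand. With $\epsilon=\epsilon(\pi,\nu,Q)=\int q(x,Q)\,d\omega$, inequality (6) yields

$$-R\ge\tfrac13\mathcal E-\epsilon,\qquad\mathcal E:=\gamma\int q\big(x(z),Q(z')\big)\,d\bar\omega+(1-\gamma)\int q(x,0)\,d\omega.$$

By (7), $\mathcal E\ge D(\nu,d)/H$. Also by (7), $(y-Q)^2\le2q(x,y)+2q(x,Q)$ for $|y|\le\tau$. Jensen's inequality and $\nu\le\omega$ now give

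$$V\le\gamma\int\big(Q(z')-Q(z)\big)^2d\bar\omega+(1-\gamma)\int Q^2\,d\omega\le2\mathcal E+2\epsilon.$$

Hence $-R-\frac3{32}V\ge\frac7{48}\mathcal E-\frac{19}{16}\epsilon\ge D(\nu,d)/(8H)-2\epsilon$. $\square$

### B.3 The matching term

**Lemma 2.** *Let $p,\nu,\nu'$ be finite measures. Put $A=\int T\,d(p-\nu)$ and $W=\int T^2\,d(p+\nu)$.*

*(i) If $|T|\le\tau$, then $A-\frac1{32}W\le32D(p,\nu)$.*

*(ii) If $T=[x(\nu',\nu)]$, then $A-\frac3{32}W\ge\frac12D(\nu',\nu)-32D(p,\nu')$.*

*Proof.* Part (i) follows from Lemma 1(ii). For (ii), let $g=T-\frac3{32}T^2$, so that $|g|\le2|T|$. Then

$$A-\tfrac3{32}W=D(\nu',\nu)-\tfrac3{32}\int T^2\,d(\nu'+\nu)+\int g\,d(p-\nu').$$

By Lemma 1(ii) with $y=-g$, the last integral is at least $-\frac4{32}\int T^2d\nu'-32D(p,\nu')$. Finally, $\int T^2\,d(\nu'+\nu)\le D(\nu',\nu)$, because $[x]^2\le x[x]$. $\square$

### B.4 Proof of Theorem 1

With $\nu=w\mu$ and $p=d^E$,

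$$\mathrm{Flow}=-R-V/16,\qquad\mathrm{Match}=A-W/16.\tag{8}$$

For the lower bound, use the two critics named in the theorem. The first has $\epsilon=0$, and Lemma 2(ii) applies to the second with $\nu'=p$. The objective is then at least

$$\tfrac18D(\nu,d^\pi)+\tfrac12D(p,\nu)\ge\tfrac1{64}D(d^\pi,p).$$

For the upper bound, take $w=\min(w_\pi,M)$ and let $u=d^\pi(w_\pi>M)$. Then $D(\nu,d^\pi)\le\tau u$. For all critics, the objective is at most

$$32H\tau u+32D(p,\nu)\le256D(p,d^\pi)+288H\tau u.$$

Let $M\to\infty$. If $d^\pi=d^E$, then $w_\pi$ is bounded and $\mathcal L(\pi)=0$. Otherwise the lower bound is positive. $\square$

## C Finite-Sample Analysis of W-ReCOIL

### C.1 Concentration

Let $X_1,\dots,X_N$ be independent with $|X_i|\le1/\lambda$. The inequality $e^t\le1+t+t^2$ on $[-1,1]$ and Markov's inequality show that, with probability at least $1-2e^{-L}$,

$$\Big|\frac1N\sum_i(X_i-\mathbb EX_i)\Big|\le\frac\lambda N\sum_i\mathbb EX_i^2+\frac{L}{\lambda N}.\tag{9}$$

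The pooled transitions are independent and have average law $\mu\otimes P$. Fix $w$ with scale $B$, and fix a function $|y|\le2\tau$ of the transition. We have $F(y)^2\le\frac54y^2$, $|wF(y)|\le3B$ and

$$\frac{w^2y^2}{B}\le wy^2+4h_w.$$

Applying (9) with $\lambda=1/(40B)$ gives

$$\big|(\widehat{\mathbb E}-\mathbb E)\{wF(y)\}\big|\le\tfrac1{32}\mathbb E\{wy^2\}+40\,\Gamma(w).\tag{10}$$

Next, $0\le h_w\le B$. Applying (9) with $\lambda=1/(2B)$ gives $|(\widehat{\mathbb E}-\mathbb E)h_w|\le\frac12\mathbb Eh_w+2BL/N$. Hence

$$\Gamma(w)\le\widehat\Gamma(w)\le9\,\Gamma(w).\tag{11}$$

We require (11) for all $w\in\mathcal W$. We require (10) for all $w$, all $y=y_Q^\pi$, and all $y=[x(w',w)]$ with $w'\in\mathcal W$. These are at most $3|\Pi||\mathcal W|^2|\mathcal Q|$ events, so they hold together with probability at least $1-\eta/2$.

Now condition on the pooled sample. The at most $|\Pi|^2$ tests $T$ of step 3 are then fixed. Apply (9) to the held-out sample with $\lambda=1/40$ and $L_0$ in place of $L$. With probability at least $1-\eta/2$, all these tests satisfy

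$$\big|(\widehat{\mathbb E}_{d^E}-\mathbb E_{d^E})F(-T)\big|\le\tfrac1{32}\mathbb E_{d^E}T^2+40L_0/n.\tag{12}$$

### C.2 Proof of Theorem 2

Work on the events above. By (8), (10), (11) and Proposition 1, all $\pi\in\Pi$ and $w\in\mathcal W$ satisfy

$$\frac{D(w\mu,d^\pi)}{8H}+40\,\Gamma(w)-2\epsilon_{\mathcal Q}\le c(\pi,w)\le32D(w\mu,d^\pi)+760\,\Gamma(w).$$

Put $\nu_\pi=\hat w_\pi\mu$ and $\Lambda_\pi=H\{c(\pi,\hat w_\pi)+2\epsilon_{\mathcal Q}\}$. Since $H\ge1$ and $\hat w_\pi$ minimizes $c(\pi,\cdot)$,

$$\tfrac18D(\nu_\pi,d^\pi)+40\,\Gamma(\hat w_\pi)\le\Lambda_\pi\lesssim H\min_{w\in\mathcal W}\{D(w\mu,d^\pi)+\Gamma(w)\}+H\epsilon_{\mathcal Q}.\tag{13}$$

Fix a comparator $\pi\in\Pi$. Lemma 2(i), together with (8), (10), (12) and (13), gives

$$S(\pi)+2H\epsilon_{\mathcal Q}\le32D(d^E,\nu_\pi)+40L_0/n+2\Lambda_\pi.$$

In $S(\hat\pi)$, choose the opponent $\pi'=\pi$ and use Lemma 2(ii). The deviation $40\,\Gamma(\hat w_{\hat\pi})$ from (10) is cancelled by the same term in (13). Thus

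$$S(\hat\pi)+2H\epsilon_{\mathcal Q}\ge\tfrac12D(\nu_\pi,\nu_{\hat\pi})+\tfrac18D(\nu_{\hat\pi},d^{\hat\pi})-32D(d^E,\nu_\pi)-40L_0/n.$$

Since $S(\hat\pi)\le S(\pi)$,

$$D(\nu_\pi,\nu_{\hat\pi})+D(\nu_{\hat\pi},d^{\hat\pi})\lesssim D(d^E,\nu_\pi)+L_0/n+\Lambda_\pi.$$

Lemma 1(i) and (13) give $D(d^E,\nu_\pi)\lesssim D(d^E,d^\pi)+\Lambda_\pi$. Apply Lemma 1(i) along the chain $d^E,\nu_\pi,\nu_{\hat\pi},d^{\hat\pi}$, and bound $\Lambda_\pi$ by (13). $\square$

### C.3 Proof of Corollary 1

(a) The class $\mathcal Q$ contains a version of $[x(w\mu,d^\pi)]$ for every pair $(\pi,w)$, so $\epsilon_{\mathcal Q}=0$. Take $M=B/\tau$ and $w=\min(w_\pi,M)$. Then $w\mu=\min(1,M/w_\pi)\,d^\pi$, and

$$D(w\mu,d^\pi)+\mathbb E_\mu h_w\le\tau\,\mathbb E_{d^\pi}\Big\{\Big(1-\frac M{w_\pi}\Big)_++\min\Big(1,\frac M{w_\pi}\Big)\frac{(w-B)_+}{M}\Big\}.$$

The integrand is zero where $w_\pi\le B$. It is at most $w_\pi/M$ where $B<w_\pi\le M$, and at most $1$ elsewhere. The right side is therefore at most $\tau u_B(\pi)$. Apply Theorem 2.

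(b) Let $\xi=\tau/(HN)^2$ and choose the following classes.

- $\mathcal Q$ contains all functions with values in $\xi\mathbb Z\cap[-\tau,\tau]$.
- For each scale $B$, $\mathcal W$ contains all functions with values in $\xi\mathbb Z\cap[0,B/\tau]$.
- $\Pi$ is a minimal $\xi$-net of the stationary policies for the distance $\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1$.

Their log-sizes have the stated order. Rounding $[x]$ to the grid gives $q(x,Q)\le3\xi$. Hence $H\epsilon_{\mathcal Q}\le3H\xi(1+2N/\tau)\lesssim1/N$.

Given $\pi$ and $B$, round the weight of part (a) down to the grid. This does not increase $\Gamma$, and it moves $w\mu$ by at most $\xi$ in $L^1$. Replacing $\pi$ by its nearest net point moves $d^\pi$ by at most $H\xi$ in $L^1$, by the flow equations. By Lemma 1(i), these changes cost a constant factor and an additive term of order $H^2\xi\le1/N$ in Theorem 2. The term $L_0/n$ absorbs both additive errors. $\square$

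## D Minimax Rates

### D.1 Upper bounds in Theorem 3

Use Corollary 1(a) with $\eta=1/10$, one scale $B$, and comparator $\pi^E$. Then $L,L_0\lesssim\ell$. Put $B_0=N/(n+m/C)$. We have $w_{\pi^E}\le N/n$ everywhere, and $w_{\pi^E}\le B_0$ wherever $d^E\le Cd^S$. Therefore

$$u_B(\pi^E)\le\delta\min\Big(1,\frac{\tau N}{nB}\Big)\ \text{ if }B\ge B_0,\qquad u_B(\pi^E)=0\ \text{ if }B\ge N/n.\tag{14}$$

For $\Delta$, take $\tau=1/2$. The choice $B=B_0$ gives error of order $\varepsilon^2+H\delta$. The choice $B=N/n$ gives order $H\ell/n$. Use the better choice, and note that $\Delta\le2$.

For $\mathrm{TV}$, take $\tau=\varepsilon+\zeta$. We may assume $\tau\le1/2$, since otherwise the claim is trivial. Set $B=\tau^2N/(H\ell)$, which is at least $B_0$. By (1) and (4),

$$\mathrm{TV}(d^{\hat\pi},d^E)\lesssim\tau+Hu_B(\pi^E).$$

By (14), $Hu_B(\pi^E)\le\min\{H\delta,\ H^2\delta\ell/(n\tau)\}$. This is at most $\zeta$ when $\zeta$ equals either of its first two entries. When $\zeta=\sqrt{H\ell/n}$, we have $B\ge N/n$ and the term vanishes. $\square$

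### D.2 Lower bounds in Theorem 3

Let $k=\lfloor\ell/\log4\rfloor\asymp\ell$. Each family below is indexed by $\sigma\in\{\pm1\}^k$ and has expert $\pi_\sigma$. Take $\Pi=\{\pi_\sigma\}$. Let $\mathcal F$ contain the ratio of every policy of $\Pi$ in every instance of the family. Then $\mathcal F$ realizes the ratios and $|\mathcal F|\le4^k$.

We use two facts.

*Testing.* Suppose the data laws have KL divergence at most $1/2$ whenever two indices differ in one coordinate. By Pinsker's inequality their total variation distance is at most $1/2$. Under a uniform prior, any estimator $\hat\sigma$ then errs on each coordinate with probability at least $1/4$. So for some $\sigma$, it errs on at least $k/8$ coordinates with probability at least $1/7>1/10$.

*Blocks.* Suppose two measures have $L^1$ distance at least $a$ on a set where their combined mass is at most $b$. By Cauchy–Schwarz, that set contributes at least $a^2/b$ to $\Delta$.

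**Learning the expert's actions.** Take absorbing states $s_1,\dots,s_k$, a uniform $d_0$, and actions $\pm1$. Let

$$\pi_\sigma(a|s_i)=\tfrac12(1+a\sigma_it),\qquad t=\tfrac14\min\{1,\sqrt{k/(2n)}\}.$$

The behavior policy is uniform. Hence $d^E\le2d^S$, and the suboptimal data carry no information about $\sigma$. The Bernoulli bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ shows that neighboring data laws have KL divergence at most $2n\cdot8t^2/k\le1/2$.

Let $\hat\sigma_i$ be the sign of $d^{\hat\pi}(s_i,1)-d^{\hat\pi}(s_i,-1)$, with ties broken arbitrarily. Each wrong coordinate costs $L^1$ distance at least $t/k$ on a block of combined mass $2/k$. Thus

$$\mathfrak R_{\mathrm{TV}}\gtrsim\min\{1,\sqrt{\ell/n}\},\qquad\mathfrak R_\Delta\gtrsim\min\{1,\ell/n\}.\tag{15}$$

**Learning the consequences of actions.** Fix $\rho\in(0,1]$ and $\theta\in[0,1]$, and set

$$t=\frac14\min\Big\{1,\sqrt{\frac{kH}{\rho(2n+\theta m)}}\Big\}.$$

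There are decision states $s_i$ and absorbing states $s_i^+,s_i^-$ for $i\le k$, and one further absorbing state $o$. Let $d_0(s_i)=\rho/k$ and $d_0(o)=1-\rho$. The actions are $-1,0,1$.

- At $s_i$, an action $a\in\{-1,1\}$ leads to $s_i^+$ with probability $\frac12+\frac14(a-\sigma_it)$, and to $s_i^-$ otherwise.
- At $s_i$, action $0$ leads to $s_i^+$, $s_i^-$ and $o$ with probabilities $\frac14$, $\frac14$ and $\frac12$.
- At $s_i$, the expert plays $a\in\{-1,1\}$ with probability $\frac12(1+a\sigma_it)$. The behavior policy follows the expert with probability $\theta$ and otherwise plays $0$.
- Both policies play $0$ at absorbing states.

From $s_i$, the expert reaches each of $s_i^\pm$ with probability $1/2$. So the state marginals of $d^E$ and $d^S$ do not depend on $\sigma$. Moreover, $d^E\le2d^S$ on the absorbing states.

Only transitions from $s_i$ depend on $\sigma_i$, and this state has visitation $\rho/(kH)$. By the Bernoulli bound, the two laws of the expert's action and next state at $s_i$ have KL divergence at most $\frac{64}{15}t^2+\frac{64}{39}t^2\le8t^2$. For the behavior policy, the divergence is $\theta$ times as large. Neighboring data laws therefore have KL divergence at most

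$$8t^2\cdot\frac{\rho(2n+\theta m)}{kH}\le\frac12.$$

State $s_i$ is visited only at time zero. For the learner's action probabilities there, put

$$\alpha_i=\hat\pi(1|s_i)+\hat\pi(-1|s_i),\qquad t_i=\hat\pi(1|s_i)-\hat\pi(-1|s_i),\qquad\hat\sigma_i=\operatorname{sign}t_i.$$

Its probabilities of reaching $s_i^+$ and $s_i^-$ have sum $(1+\alpha_i)/2$ and difference $(t_i-\alpha_i\sigma_it)/2$. For the expert, these are $1$ and $0$. If $\hat\sigma_i\ne\sigma_i$, the two pairs of probabilities are at $L^1$ distance at least $\frac12\max\{1-\alpha_i,\alpha_it\}\ge t/4$.

Each wrong coordinate thus costs visitation distance at least $\gamma\rho t/(4k)$ on a block of combined mass at most $2\gamma\rho/k$. Whenever the family is admissible, we obtain

$$\mathfrak R_{\mathrm{TV}}\gtrsim\rho t,\qquad\mathfrak R_\Delta\gtrsim\rho t^2.$$

First take $\rho=1$ and $\theta=1/C$. Then $d^E\le Cd^S$ everywhere, and

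$$\mathfrak R_{\mathrm{TV}}\gtrsim\min\Big\{1,\sqrt{\frac{H\ell}{n+m/C}}\Big\},\qquad\mathfrak R_\Delta\gtrsim\min\Big\{1,\frac{H\ell}{n+m/C}\Big\}.\tag{16}$$

Next, if $\delta>0$, take $\rho=\min\{1,H\delta\}$ and $\theta=0$. The uncovered expert mass is $\rho/H\le\delta$, and

$$\mathfrak R_{\mathrm{TV}}\gtrsim\min\{\rho,\sqrt{\rho H\ell/n}\}=\min\{1,\zeta\},\qquad\mathfrak R_\Delta\gtrsim\min\{1,H\delta,H\ell/n\}.\tag{17}$$

The largest of (15), (16) and (17) has the order claimed in Theorem 3. $\square$

### D.3 Proof of Proposition 2

Let $\rho=\frac18\min\{1,H/n\}$ and $K=8(2n+m)^2$. The states are $s_1$, $s_2$, a set $X$ of size $2K$, and absorbing states $o_+,o_-,o$. The actions are $+$ and $-$. Let $d_0(s_1)=d_0(s_2)=\rho$ and $d_0(o)=1-2\rho$. An instance consists of a sign $\sigma$ and a partition of $X$ into halves $X_+$ and $X_-$.

- Action $a$ at $s_1$ leads to a uniform state of $X_{a\sigma}$.
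- Action $-$ at $s_2$ leads to a uniform state of $X_-$.
- Action $+$ at $s_2$ leads to a uniform state of $X_+$ with probability $1/2$, and to $o$ otherwise.
- Every state of $X_\pm$ leads to $o_\pm$.

The expert plays $\sigma$ at $s_1$ and $-$ elsewhere. The behavior policy is uniform at $s_1$, plays $+$ with probability $2/3$ at $s_2$, and plays $-$ elsewhere.

The expert enters each half of $X$ with probability $\rho$, and the behavior policy does so with probability $5\rho/6$. Hence $d^E\le3d^S$, and neither distribution depends on the partition. Both $\pi^E$ and $w_{\pi^E}$ are thus determined by $\sigma$.

Draw the partition uniformly. Each observed transition contains at most one element of $X$. Call the dataset with these elements replaced by a placeholder its *skeleton*. Condition on the skeleton and on the halves containing the erased elements. These elements are distinct except with probability at most $(2n+m)^2/K=1/8$. Given that they are distinct, symmetry makes them a uniform tuple of distinct elements of $X$, whatever their halves.

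The skeletons for the two signs can be coupled to agree unless some expert transition starts at $s_1$. This has probability at most $2n\rho/H\le1/4$. The two averaged data laws are therefore within total variation $\frac14+\frac18+\frac18=\frac12$. It follows that, in some instance, $\hat\pi(\sigma|s_1)\le1/2$ with probability at least $1/4$.

On this event, let $b=\hat\pi(+|s_2)$. The learner's probability of entering $X$ falls short of the expert's by $\rho b/2$. Its probability of entering $X_+$ falls short by at least $\rho(1-b)/2$. The visitations on $\{o_+,o_-\}$ are therefore at $L^1$ distance at least $\gamma^2\rho/4$, and their combined mass is at most $4\gamma^2\rho$. Hence

$$\Delta(d^{\hat\pi},d^E)\ge\frac{\gamma^2\rho}{64}\gtrsim\min\{1,H/n\}.\qquad\square$$
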